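\documentclass[journal,10pt]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Cascade Structure and Global Convergence of the Discrete-Time Distributed Observer for Polynomial Leaders over Jointly Connected Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the discrete-time distributed observer in which each follower averages the estimates available to it and then applies the leader's map. Liu and Huang proved its convergence over jointly connected switching networks for linear leaders. Their adaptive observer is, up to a one-step lag, the same scheme applied to the quadratic map $(S,v)\mapsto(S,Sv)$. We ask which other polynomial maps are admissible. Along a leader trajectory whose size and linearization grow subexponentially, we show that the observer converges from all initial conditions over all jointly connected networks if and only if the map, restricted to an affine subspace that all states enter in finite time, is a cascade. This means that, in some linear coordinates, it is block triangular and each block is affine in its own variables. The condition can be checked by linear algebra. When it fails, suitable large initial errors grow doubly exponentially on an unweighted switching network in which every follower hears the leader at every step. They also do so, with high probability, under independent random weights with a bounded density. As an application, we show that a polynomial change of coordinates or dynamic extension can repair the observer only if the degrees of the leader's iterates grow at most polynomially.
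\end{abstract}

\section{Introduction}\label{Section I}

A distributed observer supplies each follower of a multi-agent system with an estimate of the leader's state, using only messages from neighbors. For continuous-time linear leaders it was introduced in \cite{SuHuang12} and extended to jointly connected switching networks in \cite{SuHuangCyber12}. For the discrete-time leader $v(t+1)=Sv(t)$ with $\rho(S)\le 1$, Liu and Huang \cite{LiuHuang18} proved that, over any jointly connected network, the estimates
\begin{equation}\label{eq-linear}
\eta_i(t+1)=S\sum_{j=0}^N\omega_{ij}(t)\eta_j(t)
\end{equation}
converge to $v(t)$ exponentially. Here $\eta_0=v$, and the $\omega_{ij}(t)$ are averaging weights. They proved the same for the adaptive observer
\begin{subequations}\label{eq-adaptive}
\begin{align}
S_i(t+1)&=\sum_{j=0}^N\omega_{ij}(t)S_j(t),\qquad S_0=S\\
\eta_i(t+1)&=S_i(t)\sum_{j=0}^N\omega_{ij}(t)\eta_j(t).\label{eq-adaptive-b}
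\end{align}
\end{subequations}

These two observers are closely related. Consider a leader
\begin{equation}\label{eq-leader}
v(t+1)=f(v(t)),\qquad t=0,1,2,\ldots
\end{equation}
where $f:\RR^q\to\RR^q$ is a polynomial map of degree $d$, and the compensators
\begin{equation}\label{eq-observer}
\eta_i(t+1)=f\Big(\sum_{j=0}^N\omega_{ij}(t)\eta_j(t)\Big),\quad i=1,\ldots,N
\end{equation}
with $\eta_0=v$. A linear $f$ gives (\ref{eq-linear}). The map $f(S,v)=(S,Sv)$ gives (\ref{eq-adaptive}), with $S_i(t+1)$ in place of $S_i(t)$ in (\ref{eq-adaptive-b}). Thus \cite{LiuHuang18} contains a global convergence theorem for a nonlinear leader that is not globally Lipschitz, with no gain to tune and no condition on the connectivity window. It is natural to ask which other polynomial leaders have this property.

The results known to us do not answer this question. For linear leaders, recent work admits exponentially unstable modes within a bound set by the network \cite{Chen26}. For nonlinear agents over jointly connected networks, sufficient conditions are available in continuous time when the dynamics are non-expansive, or globally Lipschitz with a constant limited by the network \cite{Yang16}. A distributed observer for a class of continuous-time nonlinear leaders over static networks is given in \cite{LiuHuang19}, again under sufficient conditions.

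In this paper, we give a necessary and sufficient condition. Call $f$ a cascade if, in some linear coordinates, it is block triangular and each block is affine in its own variables. Assume that the leader's trajectory and the linearization along it grow subexponentially, which for a linear leader means $\rho(S)\le1$. We first show that (\ref{eq-observer}) converges globally and exponentially for every cascade. Our main result is the converse. If $f$ is not a cascade and its image lies in no hyperplane, then suitable large initial errors grow doubly exponentially, even on unweighted networks in which every follower hears the leader at every step. The hyperplane condition is removed by restricting $f$ to an affine subspace. So the construction behind (\ref{eq-adaptive}), in which one layer of the observer supplies the coefficients of the next, is the only one that works when repeated layer by layer. For leaders in a compact invariant set, we show that the growth assumption is necessary as well. As an application, we obtain an obstruction to repairing the observer by polynomial dynamic extension, and we show that it is the only obstruction for polynomial automorphisms of the plane.

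The converse does not follow from the dominance of leading terms. It applies to leaders all of whose trajectories are periodic, and to leaders for which a single follower always converges. Moreover, the coefficients of the nonlinear terms may be state variables whose estimates tend to zero. Our proof follows the whole parallelepiped spanned by the errors of several followers.

Triangular forms of polynomial maps have been studied for other purposes. Linear triangularizability of the identity plus a polynomial perturbation is characterized in \cite{EH96} by strong nilpotence of the perturbation's Jacobian. Cascades with constant diagonal blocks are the solvable mappings of program analysis \cite{RK07}, \cite{FHG19}. Our test for a cascade is modeled on the derived series of a Lie algebra. Our negative results concern the averaging scheme (\ref{eq-observer}), and say nothing about protocols that select neighbors by time stamps, such as \cite{Mitra22}.

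Section \ref{Section Two} collects the technical lemmas, and Section \ref{Section Three} proves the convergence and divergence theorems. Dynamic extension is treated in Section \ref{Section Four}. Examples follow in Section \ref{Section Five}, and Section \ref{Section Six} concludes.

\medskip

\noindent{\em Notation.} $\ZZ^+$ is the set of nonnegative integers. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\BB$ is the closed Euclidean unit ball, and $\|\cdot\|_\infty$ is the maximum norm. $\rho(S)$ is the spectral radius of $S$, $\bm 1$ is the all-ones vector, and $\otimes$ is the Kronecker product. $Df(z)$ and $D^2f(z)[\cdot,\cdot]$ are the first two derivatives of $f$, and $f^t$ is its $t$th iterate. $\operatorname{aco}Y$ is the convex hull of $Y\cup(-Y)$. For $z=\col(z_1,\ldots,z_m)$, we put $z_{<j}=\col(z_1,\ldots,z_{j-1})$. The letter $c$ denotes positive constants that may change from line to line.

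\section{Some Technical Lemmas}\label{Section Two}

Let $\bar{\mathcal G}_{\sigma(t)}$ be a switching digraph\footnote{The graph terminology is recalled in the Appendix.} on the nodes $0,1,\ldots,N$ with weights $a_{ij}(t)$, where node $0$ is the leader. As in \cite{LiuHuang18}, let
\begin{equation*}
\omega_{ii}(t)=\frac{1}{1+\sum_{k=0}^Na_{ik}(t)},\quad \omega_{ij}(t)=a_{ij}(t)\omega_{ii}(t),\ j\ne i.
\end{equation*}
Put $\Lambda(t)=[\omega_{ij}(t)]_{i,j=1}^N$. For $t\ge s$, define the transition matrices
\begin{align*}
\Phi(t,s)&=\Lambda(t-1)\cdots\Lambda(s)\\
\Psi(t,s)&=Df(v(t-1))\cdots Df(v(s)).
\end{align*}
We will use three assumptions.

\begin{Assumption}\label{ass-connected}
$\bar{\mathcal G}_{\sigma(t)}$ is jointly connected.
\end{Assumption}

\begin{Assumption}\label{ass-growth}
For every $\epsilon>0$, there is $c$ such that $\|v(t)\|\le ce^{\epsilon t}$ and $\|\Psi(t,s)\|\le ce^{\epsilon t}$ for all $t\ge s\ge0$.
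\end{Assumption}

\begin{Assumption}\label{ass-nondegenerate}
For every nonzero $\ell\in\RR^q$, the polynomial $\ell^Tf$ is not constant.
\end{Assumption}

\begin{Remark}
For $f(v)=Sv$ and for $f(S,v)=(S,Sv)$, Assumption \ref{ass-growth} is equivalent to $\rho(S)\le1$. Assumption \ref{ass-nondegenerate} says that the image of $f$ lies in no affine hyperplane. It is a normalization and will be removed in Section \ref{sec-iff}.
\end{Remark}

The next proposition is Lemma 1 of \cite{LiuHuang18}.

\begin{Proposition}\label{prop-LH}
Under Assumption \ref{ass-connected}, there are $c,\mu_0>0$ such that $\|\Phi(t,s)\|\le ce^{-\mu_0(t-s)}$ for all $t\ge s\ge0$. \hfill$\Box$
\end{Proposition}

\begin{Definition}
The map $f$ is a \emph{cascade} if there are linear coordinates $z=\col(z_1,\ldots,z_m)$, with vector blocks $z_j$, in which
\begin{equation}\label{eq-cascade}
f_j(z)=A_j(z_{<j})z_j+b_j(z_{<j}),\quad j=1,\ldots,m
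\end{equation}
for some polynomial matrices $A_j$ and polynomial vectors $b_j$. In particular, $A_1$ and $b_1$ are constant.
\end{Definition}

Call a subspace $X\subset\RR^q$ \emph{invariant} if $Df(z)X\subset X$ for all $z$. For such an $X$, let $\mathcal D(X)$ be the smallest invariant subspace containing $D^2f(z)[w_1,w_2]$ for all $z\in\RR^q$ and $w_1,w_2\in X$. Differentiating the relation $Df(z)w_1\in X$ shows that $\mathcal D(X)\subset X$. Hence the sequence
\begin{equation*}
X_0=\RR^q,\qquad X_{j+1}=\mathcal D(X_j)
\end{equation*}
decreases to a subspace $X_*=X_q$ that satisfies $\mathcal D(X_*)=X_*$.

\begin{Lemma}\label{lem-structure}
The map $f$ is a cascade if and only if $X_*=\{0\}$. In general, there are orthonormal coordinates $z=(y,x)$ in which $X_*=\{y=0\}$ and
\begin{equation}\label{eq-split}
f(y,x)=(g(y),h(y,x))
\end{equation}
where $g$ is a cascade. The block $y$ is absent if $X_*=\RR^q$.
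\end{Lemma}

\begin{Proof}
Let $m$ be the first index with $X_m=X_*$. Choose orthonormal coordinates $(z_1,\ldots,z_m,x)$ with $X_j=\{z_1=0,\ldots,z_j=0\}$ for $j\le m$. Since $X_j$ is invariant, $f_j$ depends only on $z_1,\ldots,z_j$. Since $D^2f(z)[w_1,w_2]\in X_j$ for $w_1,w_2\in X_{j-1}$, it is affine in $z_j$. This gives (\ref{eq-split}) with $y=\col(z_1,\ldots,z_m)$, and shows that $f$ is a cascade if $X_*=\{0\}$.

Conversely, under (\ref{eq-cascade}) the subspaces $Z_j=\{z_1=0,\ldots,z_j=0\}$ are invariant and $\mathcal D(Z_{j-1})\subset Z_j$. By induction $X_j\subset Z_j$, so $X_m=\{0\}$.
\end{Proof}

\begin{Remark}
To compute $\mathcal D(X)$, take the coefficient vectors of the polynomials $D^2f(z)[w_1,w_2]$, with $w_1,w_2$ in a basis of $X$, and close their span under the coefficient matrices of $Df(z)$. Lemma \ref{lem-structure} thus decides by linear algebra whether $f$ is a cascade, and finds the coordinates when it is.
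\end{Remark}

Call a positive sequence $\theta(t)$ \emph{tame} if $|\ln\theta(t)|$ is bounded by a polynomial in $t$. Sums, products and reciprocals of tame sequences are tame, and so is $\prod_{s<t}\theta(s)$. Every tame sequence is bounded by a nondecreasing tame sequence with values at least $1$.

We also need an interpolation fact. The coefficients of a polynomial map $p$ of degree at most $d$ are fixed linear combinations of its values at finitely many fixed points of $\BB$. Therefore, for any norm $|\cdot|$ on the target space, if $|p|\le M$ on the ball $y+r\BB$, then every coefficient of $p$ has norm at most
\begin{equation}\label{eq-interp}
cM(1+\|y\|)^d(1+1/r)^d
\end{equation}
where $c$ depends only on $d$ and the number of variables.

The next lemma shows that a cascade cannot flatten a convex set too quickly.

\begin{Lemma}\label{lem-radii}
Let $g$ be a cascade that satisfies Assumption \ref{ass-nondegenerate}, and let $1+\|y(t)\|$ and $\kappa(t)$ be tame. Define $Y_0=\BB$ and
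\begin{equation*}
Y_{t+1}=\kappa(t)\operatorname{aco}\{g(y(t)+w)-g(y(t)):w\in Y_t\}.
\end{equation*}
Then the radii $r(t)$ and $\bar r(t)$ of the largest ball inside $Y_t$ and the smallest ball containing $Y_t$ are tame.
\end{Lemma}

\begin{Proof}
By Lemma \ref{lem-structure}, we may work in orthonormal cascade coordinates. We use induction on the number of blocks. Write $y=(y',y'')$, where $y''$ is the last block, so that
\begin{equation*}
g(y)=(g'(y'),A(y')y''+b(y')).
\end{equation*}
The projections $Y_t'$ of $Y_t$ on the $y'$-space obey the same recursion with $g'$, which also satisfies Assumption \ref{ass-nondegenerate}. By induction, their inner radii $r'(t)$ and their outer radii are tame. If there is only one block, then $y'$ is absent and we put $r'(t)=1$. Below, $\theta_1,\theta_2$ denote tame sequences.

Since $g$ is affine in $y''$, we have $1+\bar r(t+1)\le\theta_1(t)(1+\bar r(t))$. Hence $1+\bar r(t)$ is tame. As $r(t)\le\bar r(t)$, it remains to bound $r(t)$ from below.

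Fix $t$ with $r(t)>0$ and omit it from the notation. For a unit vector $\ell$, write
\begin{equation*}
\ell^Tg(z)=P(z')^Tz''+Q(z')
\end{equation*}
and let $M=\max_{w\in Y_t}|\ell^T(g(y+w)-g(y))|$. Any $w'\in\frac12Y_t'$ is the projection of some $w\in\frac12Y_t$, and $w+(0,e)\in Y_t$ whenever $\|e\|\le r/2$. Comparing the values of $\ell^Tg$ at $y+w$ and $y+w+(0,e)$ gives
\begin{equation*}
\|P(y'+w')\|\le4M/r.
\end{equation*}
Using $r\le\bar r$, we then obtain
\begin{align*}
|Q(y'+w')-\ell^Tg(y)|&\le M+4(\|y\|+\bar r)M/r\\
&\le(4\|y\|+5\bar r)M/r.
\end{align*}
Both bounds hold for all $\|w'\|\le r'/2$. By (\ref{eq-interp}), every coefficient of a nonconstant monomial of $\ell^Tg$ has modulus at most $\theta_2(t)M/r(t)$, with $\theta_2$ independent of $\ell$.

By Assumption \ref{ass-nondegenerate} and compactness of the unit sphere, one of these coefficients has modulus at least some $c_0>0$ independent of $\ell$. Thus $M\ge c_0r(t)/\theta_2(t)$. Since $r(t+1)$ is the minimum of $\kappa(t)M$ over unit vectors $\ell$,
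\begin{equation*}
r(t+1)\ge c_0\kappa(t)r(t)/\theta_2(t).
\end{equation*}
As $r(0)=1$, the result follows.
\end{Proof}

We now come to the key lemma. In its application, the unit ball of the norm $|\cdot|_t$ will be the parallelepiped spanned by the estimation errors, so a small norm means large errors. Throughout, let
\begin{equation*}
\lambda=2^{1/(q+1)}.
\end{equation*}

\begin{Lemma}\label{lem-key}
Suppose that $f$ satisfies Assumption \ref{ass-nondegenerate} and is not a cascade. Let $1+\|v(t)\|$ and $\gamma(t)$ be tame. Then there is $R\ge1$ with the following property. If $|\cdot|_t$, $t\in\ZZ^+$, are norms on $\RR^q$ such that $|w|_0\le\|w\|/R$ for all $w$ and
\begin{equation}\label{eq-G}
|w|_t\le1\ \Longrightarrow\ |f(v(t)+w)-f(v(t))|_{t+1}\le\gamma(t)
\end{equation}
then, for all $t\in\ZZ^+$,
\begin{equation*}
\nu(t):=\max\{|w|_t:w\in X_*,\ \|w\|=1\}\le\exp(-\lambda^t).
\end{equation*}
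\end{Lemma}

\begin{Proof}
\emph{Step 1: Bounds on the derivatives.} For $z\in\RR^q$, put $\beta=1+|z-v(t)|_t$. We claim that
\begin{subequations}\label{eq-der}
\begin{align}
|Df(z)w_1|_{t+1}&\le c\gamma(t)\beta^d|w_1|_t\label{eq-der1}\\
|D^2f(z)[w_1,w_2]|_{t+1}&\le c\gamma(t)\beta^d|w_1|_t|w_2|_t\label{eq-der2}
\end{align}
\end{subequations}
where $c$ depends only on $d$. We may assume $|w_1|_t=|w_2|_t=1$. Let $w_0=(z-v(t))/\beta$ and
\begin{equation*}
p(u_0,u_1,u_2)=f\Big(v(t)+\tfrac13\sum_{k=0}^2u_kw_k\Big)-f(v(t)).
\end{equation*}
By (\ref{eq-G}), $|p|_{t+1}\le\gamma(t)$ on $\BB$. By (\ref{eq-interp}), the coefficients of $p$ have norm at most $c\gamma(t)$. The two vectors in (\ref{eq-der}) are the values of $3\partial_{u_1}p$ and $9\partial_{u_1}\partial_{u_2}p$ at $(3\beta,0,0)$, which proves the claim.

\emph{Step 2: Recursions for $\nu$.} Use the coordinates (\ref{eq-split}), and let $y(t)$ be the $y$-part of $v(t)$. The cascade $g$ inherits Assumption \ref{ass-nondegenerate} from $f$. Let $Y_t$ be given by Lemma \ref{lem-radii} with $\kappa(t)=1/(1+\gamma(t))$. If $y$ is absent, all statements about $Y_t$ are to be omitted.

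Call a time $t$ \emph{good} if $\nu(t)\le1$ and $|(w,0)|_t\le1$ for all $w\in Y_t$. At a good time,
\begin{equation*}
|z|_t\le(1+1/r(t))\|z\|,\qquad z\in\RR^q.
\end{equation*}
Hence, for each fixed $z$, the factor $c\gamma(t)\beta^d$ in (\ref{eq-der}) is bounded at good times by a tame sequence that does not depend on the norms.

By Lemma \ref{lem-structure}, $X_*\ne\{0\}$. Since $X_*=\mathcal D(X_*)$, it has a basis consisting of vectors of the form
\begin{equation}\label{eq-basis}
Df(z^{k})\cdots Df(z^{1})\,D^2f(z^{0})[w_1,w_2]
\end{equation}
with $z^0,\ldots,z^k\in\RR^q$, $w_1,w_2\in X_*$ and $0\le k<q$. Indeed, the span of all such vectors with $k\le n$ increases strictly with $n$ until it is invariant. Fix such a basis.

Suppose that the times $0,\ldots,t$ are good. Applying (\ref{eq-der}) at time $t$ to the leftmost factor in (\ref{eq-basis}), and using $\nu(t)^2\le\nu(t)$ when $k=0$, gives
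\begin{equation}\label{eq-rec1}
\nu(t+1)\le\theta(t)\nu(t).
\end{equation}
If $t\ge q$, we may instead apply (\ref{eq-der2}) at time $t-k$, and then (\ref{eq-der1}) at times $t-k+1,\ldots,t$. This gives
\begin{equation}\label{eq-rec2}
\nu(t+1)\le\theta(t)\max_{0\le k<q}\nu(t-k)^2.
\end{equation}
Here $\theta\ge1$ is a nondecreasing tame sequence that depends only on $f$, $v$ and $\gamma$. Since $\bar r(t)$ is tame, we may enlarge $\theta$ so that also
\begin{equation}\label{eq-h}
\|h(v(t)+(w,0))-h(v(t))\|\le\theta(t),\quad w\in Y_t.
\end{equation}

\emph{Step 3: Induction.} Choose $K\ge1$ such that
\begin{equation*}
\ln\theta(t)\le K(\lambda-1)\lambda^{t+1},\qquad t\in\ZZ^+
\end{equation*}
and let $R=\theta(q)^q\exp(K\lambda^q)$. We show that every $t$ is good and satisfies $\nu(t)\le\exp(-K\lambda^t)$. This is clear for $t=0$. Suppose that it holds up to time $t$.

If $t<q$, then (\ref{eq-rec1}) gives $\nu(t+1)\le\theta(q)^q/R\le\exp(-K\lambda^{t+1})$. If $t\ge q$, then (\ref{eq-rec2}) and $2\lambda^{t-q+1}=\lambda^{t+2}$ give
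\begin{equation*}
\nu(t+1)\le\theta(t)\exp(-K\lambda^{t+2})\le\exp(-K\lambda^{t+1}).
\end{equation*}
In both cases $\theta(t)\nu(t+1)\le1$, because $\lambda-1\le1$.

For $w\in Y_t$, write $f(v(t)+(w,0))-f(v(t))=(\delta_g,\delta_h)$. By (\ref{eq-G}) and (\ref{eq-h}),
\begin{align*}
|(\delta_g,0)|_{t+1}&\le|(\delta_g,\delta_h)|_{t+1}+|(0,\delta_h)|_{t+1}\\
&\le\gamma(t)+\theta(t)\nu(t+1)\le1/\kappa(t).
\end{align*}
By the definition of $Y_{t+1}$, the time $t+1$ is good.
\end{Proof}

The last lemma concerns the averages that can be formed with unit weights. For $d\ge2$ and $\xi\in\RR^q$, let
\begin{equation*}
U(\xi)=\Big\{\frac{s\xi+k}{1+s+\bm1^Tk}:s\in\{1,d\},\ k\in\{0,\ldots,d\}^q\Big\}.
\end{equation*}

\begin{Lemma}\label{lem-norming}
There is $L>0$, depending only on $q$ and $d$, such that
\begin{equation*}
\max_{\|u\|_\infty\le1}|p(u)|\le L\max_{u\in U(\xi)}|p(u)|
\end{equation*}
for all $\|\xi\|_\infty\le1$ and all real polynomials $p$ of degree at most $d$.
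\end{Lemma}

\begin{Proof}
By compactness, it suffices to show that $p=0$ if $p$ vanishes on some $U(\xi)$. The number $\tau_0=1+s-s\bm1^T\xi$ is nonzero for at least one $s\in\{1,d\}$. Fix that $s$, and let $\hat p(u,\tau)=\tau^dp(u/\tau)$, a homogeneous polynomial. The polynomial $k\mapsto\hat p(s\xi+k,1+s+\bm1^Tk)$ has degree at most $d$ and vanishes on $\{0,\ldots,d\}^q$, so it is zero. Thus $\hat p$ vanishes on the hyperplane $\tau-\bm1^Tu=\tau_0$. This hyperplane misses the origin, so $\hat p=0$ by homogeneity.
\end{Proof}

\section{Distributed Observers for Polynomial Leaders}\label{Section Three}

Let $\tilde\eta_i=\eta_i-v$. We treat cascades first, then all other maps, and then combine the two results.

\subsection{Convergence for Cascades}

\begin{Theorem}\label{thm-conv}
Let $f$ be a cascade, and let Assumptions \ref{ass-connected} and \ref{ass-growth} hold. Then, for any initial time $t_0$ and any $\eta_i(t_0)$, the solution of (\ref{eq-observer}) satisfies
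\begin{equation*}
\tilde\eta_i(t)=O(e^{-\mu t}),\qquad i=1,\ldots,N
\end{equation*}
for every $\mu<\mu_0$, where $\mu_0$ is given by Proposition \ref{prop-LH}.
\end{Theorem}

\begin{Proof}
Use the coordinates (\ref{eq-cascade}), and suppose that the claim holds for the blocks $1,\ldots,j-1$. Let $e_i$ be the $j$th block of $\tilde\eta_i$, and let $\zeta_i$ consist of the first $j-1$ blocks of $\sum_k\omega_{ik}\eta_k$. Then
\begin{align*}
e_i(t+1)={}&A_j(\zeta_i)\sum_{k=1}^N\omega_{ik}e_k+(A_j(\zeta_i)-A_j(v_{<j}))v_j\\
&+b_j(\zeta_i)-b_j(v_{<j}).
\end{align*}
With $e=\col(e_1,\ldots,e_N)$, this reads
\begin{equation*}
e(t+1)=\big(\Lambda(t)\otimes A_j(v_{<j}(t))+\Gamma(t)\big)e(t)+\delta(t).
\end{equation*}
The maps $A_j,b_j$ are polynomial and $v$ grows subexponentially. So, by the induction hypothesis, $\Gamma(t)$ and $\delta(t)$ are $O(e^{-\mu t})$ for every $\mu<\mu_0$. Both vanish when $j=1$.

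Without $\Gamma$ and $\delta$, the transition matrix is $\Phi(t,s)\otimes\Psi_j(t,s)$, where $\Psi_j$ is the $j$th diagonal block of $\Psi$. For $0<\epsilon<\mu<\mu_0$, its norm is at most $ce^{\epsilon t-\mu(t-s)}$. By variation of constants, $\chi(t)=e^{(\mu-\epsilon)t}\|e(t)\|$ satisfies
\begin{equation*}
\chi(t)\le c(1+t)+c\sum_{s=t_0}^{t-1}e^{-(\mu-\epsilon)s}\chi(s).
\end{equation*}
The discrete Gronwall inequality gives $\chi(t)=O(1+t)$. Since $\mu$ and $\epsilon$ are arbitrary, the claim holds for block $j$.
\end{Proof}

\begin{Remark}
The proof follows the pattern of Theorem 2 of \cite{LiuHuang18}. It uses $\zeta_i$ only through the decay of $\zeta_i-v_{<j}$, so the lag in (\ref{eq-adaptive-b}) makes no difference. Both observer theorems of \cite{LiuHuang18} are thus recovered, with $m=1$ and $m=2$.
\end{Remark}

\subsection{Divergence for All Other Leaders}

\begin{Theorem}\label{thm-div}
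Suppose that $f$ satisfies Assumption \ref{ass-nondegenerate} and is not a cascade. Let $v$ be any solution of (\ref{eq-leader}) for which $1+\|v(t)\|$ is tame. Then the estimate
\begin{equation}\label{eq-div}
\max_{1\le i\le N}\|\tilde\eta_i(t)\|\ge\frac1q\exp\big(2^{t/(q+1)}\big),\qquad t\in\ZZ^+
\end{equation}
holds in each of the following situations.
\begin{enumerate}
\item[(i)] For $N=2qd$, it holds for some initial condition and some switching digraph in which, at every time, all weights are $0$ or $1$, the subgraph of the followers is undirected, and the leader is a neighbor of every follower.
\item[(ii)] For $N=q$, let the weight vectors $(a_{ij}(t))_{i\ge1,\,j\ne i}$, $t\in\ZZ^+$, be independent with a common bounded density that has compact support in $(0,\infty)^{q^2}$. For every $\epsilon>0$, there is $R$ such that (\ref{eq-div}) holds with probability at least $1-\epsilon$ for each initial condition whose matrix $[\tilde\eta_1(0)\ \cdots\ \tilde\eta_q(0)]$ has all singular values at least $R$.
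\end{enumerate}
\end{Theorem}

\begin{Proof}
Note that $d\ge2$. In both parts, $E(t)$ will be a nonsingular matrix whose columns are the errors of $q$ followers, and
\begin{equation*}
|w|_t=\|E(t)^{-1}w\|_\infty.
\end{equation*}
Every $w$ satisfies $\|w\|\le q|w|_t\max_i\|\tilde\eta_i(t)\|$. Thus (\ref{eq-div}) follows once the hypotheses of Lemma \ref{lem-key} are verified.

For $u,u_1,\ldots,u_q\in\RR^q$, define
\begin{align*}
\phi(u)&=f(v(t)+E(t)u)-f(v(t))\\
\Delta(u_1,\ldots,u_q)&=\det[\phi(u_1)\ \cdots\ \phi(u_q)].
\end{align*}
A follower whose averaged error at time $t$ is $E(t)u$ has error $\phi(u)$ at time $t+1$. By Assumption \ref{ass-nondegenerate}, the values of $\phi$ span $\RR^q$. So $\Delta$ is a nonzero polynomial, of degree at most $d$ in each $u_i$. If $\Delta(u_1,\ldots,u_q)\ne0$, Cramer's rule gives
\begin{equation}\label{eq-cramer}
\phi(u)=\sum_{i=1}^q\frac{\Delta(u_1,\ldots,u_{i-1},u,u_{i+1},\ldots,u_q)}{\Delta(u_1,\ldots,u_q)}\,\phi(u_i).
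\end{equation}

\emph{Part (i).} Take $R$ from Lemma \ref{lem-key} with $\gamma(t)=qL$. Divide the followers into $2q$ groups of size $d$. For $j=1,\ldots,q$, give all members of groups $j$ and $q+j$ the initial error equal to $R$ times the $j$th unit vector. We construct the graphs recursively so that the members of each group always share one error, and the $2q$ group errors always span $\RR^q$.

At time $t$, choose $q$ groups whose errors have a determinant of largest modulus, as in Auerbach's lemma. Call them the senders, and let their errors be the columns of $E(t)$. By Cramer's rule, every group error has $|\cdot|_t$-norm at most $1$. In particular, the other $q$ groups, called the receivers, have errors $E(t)\xi_i$ with $\|\xi_i\|_\infty\le1$. At $t=0$, we have $|w|_0\le\|w\|/R$.

Given $s_i\in\{1,d\}$ and $k_i=(k_{i1},\ldots,k_{iq})\in\{0,\ldots,d\}^q$ for $i=1,\ldots,q$, form the following graph with unit weights:
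\begin{itemize}
\item the leader is a neighbor of every follower;
\item receiver group $i$ and sender group $j$ are joined by an undirected $k_{ij}$-regular bipartite graph;
\item receiver group $i$ is a clique if $s_i=d$, and there are no other edges.
\end{itemize}
By regularity, the members of each group still share one error at time $t+1$. The averaged error in receiver group $i$ is $E(t)u_i$, where
\begin{equation*}
u_i=\frac{s_i\xi_i+k_i}{1+s_i+\bm1^Tk_i}.
\end{equation*}
Thus every point of $U(\xi_1)\times\cdots\times U(\xi_q)$ can be realized.

Choose $(u_1,\ldots,u_q)$ to maximize $|\Delta|$ on this finite set. By Lemma \ref{lem-norming}, applied to one argument at a time, the maximum is positive. So the new group errors span $\RR^q$. By maximality and Lemma \ref{lem-norming}, each quotient in (\ref{eq-cramer}) has modulus at most $L$ when $\|u\|_\infty\le1$. Each $\phi(u_i)$ is a group error at time $t+1$, so $|\phi(u_i)|_{t+1}\le1$. Hence $|\phi(u)|_{t+1}\le qL$, which is (\ref{eq-G}). There are only finitely many possible graphs, so the chosen sequence is a switching digraph.

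\emph{Part (ii).} Let $E(t)=[\tilde\eta_1(t)\ \cdots\ \tilde\eta_q(t)]$, and let $u_i^T$ be the $i$th row of $\Lambda(t)$. Then $E(t+1)=[\phi(u_1)\ \cdots\ \phi(u_q)]$. The map from the weights to $\Lambda(t)$ is a diffeomorphism onto an open subset of the cube $\mathcal Q=[-1,1]^{q^2}$, with inverse
\begin{equation*}
a_{ij}=\frac{\omega_{ij}}{\omega_{ii}}\ \ (j\ne0,i),\qquad a_{i0}=\frac{1-\sum_{j=1}^q\omega_{ij}}{\omega_{ii}}.
\end{equation*}
So $\Lambda(t)$ has a bounded density on $\mathcal Q$, and it is independent of $E(t)$.

The Brudnyi--Ganzburg inequality \cite{BG73} states that, for a convex body $\mathcal Q\subset\RR^n$, a subset $\mathcal Z$ of positive volume, and a polynomial $p$ of degree at most $k$,
\begin{equation*}
\sup_{\mathcal Q}|p|\le(4n\operatorname{vol}\mathcal Q/\operatorname{vol}\mathcal Z)^k\sup_{\mathcal Z}|p|.
\end{equation*}
Apply it to $\Delta$, with $k=qd$ and $\mathcal Z$ a sublevel set of $|\Delta|$. Let $\gamma(t)=(M(1+t)^2)^{qd}$ with $M\ge1$. Given the past, and provided that $E(t)$ is nonsingular, the event
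\begin{equation*}
|\Delta(u_1,\ldots,u_q)|\le\max_{\mathcal Q}|\Delta|/\gamma(t)
\end{equation*}
has probability at most $c/(M(1+t)^2)$, where $c$ depends only on $q$ and the density. If the event does not occur, then $E(t+1)$ is nonsingular and (\ref{eq-cramer}) gives (\ref{eq-G}).

Choose $M$ so that these probabilities sum to at most $\epsilon$. Then take $R$ from Lemma \ref{lem-key} for this $\gamma$. The condition on the singular values gives $|w|_0\le\|w\|/R$, which completes the proof.
\end{Proof}

\begin{Remark}
The networks in Theorem \ref{thm-div} are connected at every instant, so the divergence is not caused by intermittent communication. Part (i) shows that unit weights and undirected follower links do not prevent it. Part (ii), in which the weights take a continuum of values, shows that no adversary is needed. There, the density may be chosen so that every $\omega_{i0}(t)$ is as close to $1$ as desired.
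\end{Remark}

\subsection{A Necessary and Sufficient Condition}\label{sec-iff}

\begin{Definition}
System (\ref{eq-observer}) is a \emph{universal} distributed observer for a solution $v$ of (\ref{eq-leader}) if $\tilde\eta_i(t)\to0$, $i=1,\ldots,N$, for every $N$, every jointly connected switching digraph, every initial time $t_0$, and all $\eta_i(t_0)$.
\end{Definition}

To remove Assumption \ref{ass-nondegenerate}, let $H_0=\RR^q$, and let $H_{k+1}$ be the affine hull of $f(H_k)$. These affine subspaces decrease to $H=H_q$, which is the affine hull of $f(H)$. Since averaging preserves affine subspaces, the leader and all the estimates lie in $H$ from time $t_0+q$ on.

Let $f_H$ be the restriction of $f$ to $H$, written in affine coordinates. It satisfies Assumption \ref{ass-nondegenerate}, and whether it is a cascade does not depend on these coordinates. If $H$ is a point, we regard $f_H$ as a cascade.

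\begin{Theorem}\label{thm-iff}
Let $f$ be any polynomial map.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass-growth}, system (\ref{eq-observer}) is universal for $v$ if and only if $f_H$ is a cascade.
\item[(ii)] Let $\mathcal K$ be a nonempty compact set with $f(\mathcal K)\subset\mathcal K$. System (\ref{eq-observer}) is universal for every solution in $\mathcal K$ if and only if $f_H$ is a cascade and
\begin{equation}\label{eq-lyap}
\limsup_{t\to\infty}\frac1t\ln\max_{z\in\mathcal K}\|Df^t(z)\|\le0.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part (i).} The map $f_H$ inherits Assumption \ref{ass-growth} along $v(t)$, $t\ge q$. If it is a cascade, apply Theorem \ref{thm-conv} to it from time $t_0+q$. Otherwise, apply Theorem \ref{thm-div}(i) to it from time $q$.

\emph{Part (ii).} Condition (\ref{eq-lyap}) implies Assumption \ref{ass-growth} for every solution in $\mathcal K$, which gives sufficiency. Conversely, suppose that (\ref{eq-observer}) is universal for these solutions. They are bounded, so $f_H$ is a cascade by Theorem \ref{thm-div}(i).

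Work in cascade coordinates on $H$, and let $v(0)\in\mathcal K\cap H$. Take one follower with constant weight $\omega_{11}=\omega\in(0,1)$, and an initial error $e$ in block $j$ only. The errors in the earlier blocks remain zero, and the error in block $j$ is $\omega^t\Psi_j(t,0)e$. Hence, for every $v(0)\in\mathcal K\cap H$, there is $t\ge1$ with $\|\Psi_j(t,0)\|<\omega^{-t}$.

By continuity and compactness, this $t$ can be taken bounded on the invariant set $\mathcal K\cap H$. Concatenating such intervals gives $\|\Psi_j(t,0)\|\le c\omega^{-t}$ for all $t$, uniformly on $\mathcal K\cap H$. Since $Df_H$ is block triangular and bounded on this set, $\|Df_H^t\|\le c(1+t)^m\omega^{-t}$ there. Finally, $f^t=f_H^{t-q}\circ f^q$ for $t\ge q$. Letting $\omega\to1$ yields (\ref{eq-lyap}).
\end{Proof}

\section{An Application}\label{Section Four}

The adaptive observer (\ref{eq-adaptive}) is obtained by enlarging the leader's state. In this section, we ask whether a similar enlargement can help a leader for which (\ref{eq-observer}) is not universal.

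\subsection{Problem Formulation}

A \emph{polynomial extension} of $f$ is a triple of polynomial maps $\psi:\RR^q\to\RR^n$, $F:\RR^n\to\RR^n$ and $\pi:\RR^n\to\RR^q$ such that
\begin{equation*}
F\circ\psi=\psi\circ f,\qquad\pi\circ\psi=\operatorname{id}.
\end{equation*}
The leader transmits $\psi(v)$. The followers run (\ref{eq-observer}) with $F$ in place of $f$, and apply $\pi$ to their states. A polynomial change of coordinates is the special case $\pi=\psi^{-1}$.

\begin{Problem}\label{prob}
Given $f$ and a solution $v$ of (\ref{eq-leader}), find a polynomial extension such that the observer built from $F$ is universal for $\psi(v(t))$.
\end{Problem}

\subsection{Solvability of the Problem}

We use the following result of Friedland and Milnor \cite{FM89}. Every polynomial automorphism of $\RR^2$ is conjugate, by a polynomial automorphism, to an affine map, to an elementary map $(y,x)\mapsto(c_1y+c_2,\,c_3x+p(y))$, or to a map whose $t$th iterate has degree $k^t$ for some $k\ge2$.

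\begin{Theorem}\label{thm-ext}
Let Assumption \ref{ass-growth} hold.
\begin{enumerate}
\item[(i)] If Problem \ref{prob} is solvable, then $\deg f^t$ is bounded by a polynomial in $t$.
\item[(ii)] If $f$ is a polynomial automorphism of $\RR^2$, then Problem \ref{prob} is solvable if and only if $\deg f^t$ is bounded. In that case, a change of coordinates solves it.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part (i).} Let $H\subset\RR^n$ be the affine subspace of Section \ref{sec-iff} for the map $F$. The sequence $1+\|\psi(v(t))\|$ is tame, so $F_H$ is a cascade by Theorem \ref{thm-div}(i). Let $d_j(t)$ be the largest degree among the first $j$ blocks of $F_H^t$. By (\ref{eq-cascade}), $d_1(t)\le1$ and
\begin{equation*}
d_j(t+1)\le d_j(t)+(\deg F)\,d_{j-1}(t).
\end{equation*}
Hence $\deg F_H^t=O(t^{m-1})$, where $m$ is the number of blocks. The claim follows from $f^{t+n}=\pi\circ F_H^t\circ F^n\circ\psi$.

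\emph{Part (ii).} A polynomial conjugacy changes $\deg f^t$ by at most a constant factor. It also preserves Assumption \ref{ass-growth}, because its derivative and that of its inverse grow subexponentially along the trajectory. Affine and elementary maps are cascades whose iterates have bounded degree, so Theorem \ref{thm-conv} solves the problem in these two cases. In the third case, the degrees grow exponentially and Part (i) applies.
\end{Proof}

\section{Examples}\label{Section Five}

\emph{Example 1 (a chirp).} On $\mathbb C^3\cong\RR^6$, let
\begin{equation*}
f(z_1,z_2,z_3)=(z_1,\ z_1z_2,\ z_2z_3).
\end{equation*}
This is a cascade with three blocks, and
\begin{equation*}
f^t(z)=\big(z_1,\ z_1^tz_2,\ z_1^{t(t-1)/2}z_2^tz_3\big).
\end{equation*}
For $|z_1|=|z_2|=1$, the last component describes a leader that moves on a circle with constant angular acceleration. On such a trajectory $\|\Psi(t,s)\|=O(1+t^2)$. By Theorem \ref{thm-conv}, the followers recover its position, angular velocity and acceleration exponentially, over every jointly connected network and from any initial guess.

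If $z_3\ne0$ and $z_1$ is not a root of unity, the time shifts of this signal are linearly independent. So no finite-dimensional linear time-invariant leader generates it, and neither (\ref{eq-linear}) nor (\ref{eq-adaptive}) applies.

\emph{Example 2 (a periodic leader).} Let
\begin{equation*}
f(z_1,z_2)=\big(z_2-z_1^2,\ z_1+(z_2-z_1^2)^2\big).
\end{equation*}
In the coordinates $(z_1,z_2-z_1^2)$, this map exchanges the two components. Thus $f^2=\operatorname{id}$, and Assumptions \ref{ass-growth} and \ref{ass-nondegenerate} hold for every trajectory. At the origin, $\partial_1^2f=(-2,0)$ and $\partial_2^2f=(0,2)$, so $X_*=\RR^2$. By Theorem \ref{thm-div}, the observer can diverge doubly exponentially along every trajectory, although it is universal in the new coordinates.

For the H\'enon map $f(z_1,z_2)=(z_2,\,z_2^2-z_1)$, no such repair is possible. Assumption \ref{ass-growth} holds at the elliptic equilibrium $v=0$, but $\deg f^t=2^t$, so Problem \ref{prob} has no solution.

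\emph{Example 3 (one follower is not enough).} The following map is a simplified form of an automorphism in \cite{EH97}. For $y,x\in\RR^2$, let $Jy=(y_2,-y_1)$ and
\begin{equation*}
f(y,x)=\big(y,\ x+(y^Tx)^2Jy\big).
\end{equation*}
Since $y^Tx$ is conserved, $f^t(y,x)=(y,\,x+t(y^Tx)^2Jy)$. So Assumptions \ref{ass-growth} and \ref{ass-nondegenerate} hold for every trajectory. The second derivatives in $x$ span the $x$-plane, which is therefore $X_*$.

Let $v=0$ and $N=1$, and put $\varphi(t)=\Phi(t,0)$. A follower starting from $(y_0,x_0)$ has $y(t)=\varphi(t)y_0$ and
\begin{equation*}
x(t)=\varphi(t)\Big(x_0+(y_0^Tx_0)^2Jy_0\sum_{s=1}^t\varphi(s)^4\Big).
\end{equation*}
It converges over every jointly connected network. Yet, by Theorem \ref{thm-div}(ii), four followers with random weights and large, linearly independent initial errors diverge with high probability. The divergence here is caused by the interaction among followers.

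\section{Conclusion}\label{Section Six}

Under a subexponential growth assumption on the leader's trajectory and its linearization, we have determined the polynomial leaders for which the averaging observer converges globally over all jointly connected switching networks. After restriction to an invariant affine subspace, they are exactly the cascades. For all other leaders, suitable large initial errors grow doubly exponentially under suitable switching. Two questions remain open: whether such divergence can always be produced on a static network, and whether polynomial degree growth suffices for Problem \ref{prob} beyond plane automorphisms.

\section*{Appendix}

A weighted digraph on the nodes $0,1,\ldots,N$ is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$. The subgraph of the followers is undirected if $a_{ij}=a_{ji}$ for $i,j\ge1$.

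A switching digraph $\bar{\mathcal G}_{\sigma(t)}$ is a sequence of weighted digraphs selected from a finite family by a signal $\sigma$ on $\ZZ^+$, which may change at every step. It is jointly connected if, for some $T\ge0$ and all $t\in\ZZ^+$, the edges present at the times $t,\ldots,t+T$ together contain a directed path from node $0$ to every other node.

\end{document}
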